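\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[square,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\PE}{\mathrm{PE}}

\title{On Variational Stability in Signaling Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the local geometry of learning in finite Bayesian signaling games. Sahitaj, Tsikiridis, and Bichler showed that a strategy profile under which every signal is sent is variationally stable exactly when it is a strict Perfect Bayesian Equilibrium ($\PE$). Their proof rests on a perturbation bound for the Receiver's posterior. We give a self-contained proof that takes one paragraph in each direction and contains no estimates. Stability follows from the signs of the payoff differences alone. These signs do not depend on the denominator in Bayes' rule, so they are decided by linear inequalities. The same inequalities yield an explicit stability neighborhood, which contains the earlier one with its radius doubled. The new radius is tight in a binary game.
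\end{abstract}

\section{Introduction}

A basic task in the theory of learning in games is to identify the equilibria that attract first-order methods. A standard sufficient condition for local attraction is variational stability, which asks that the payoff field point toward the equilibrium from every nearby profile. In finite normal-form games, the profiles with this property are the strict Nash equilibria \citep[Proposition~5.2]{MZ19}.

In a signaling game, the Receiver evaluates actions under a posterior belief. The payoff field is therefore a rational function of the strategies, and it is defined only where all signals have positive probability. The main theorem of \citet[Theorem~2]{STB26} states that, on this region, variational stability is still equivalent to strictness.

Their proof expands the field $g$ around the equilibrium $q^\star$. It bounds $\langle g(q^\star),q-q^\star\rangle$ by a negative linear term and $\langle g(q)-g(q^\star),q-q^\star\rangle$ by a quadratic one. The second bound requires control of how fast the posterior moves. We show that both bounds can be avoided.

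\subsection{Our Results}

Our main contribution is a short proof of the characterization (Theorem~\ref{thm:main}). If payoffs are measured relative to a strict $\PE$ $q^\star$, then $\langle g(q),q-q^\star\rangle$ is a nonnegative combination of the gains from deviating. It is therefore enough that every gain be negative. Once the Bayes denominator is cleared, this is a finite system of strict linear inequalities, and the system itself forces every signal to be on-path. Its solution set is the required neighborhood (Theorem~\ref{thm:forward}). For the converse, we move toward a best response at one information set. A single inequality then gives purity, optimality, and uniqueness together (Theorem~\ref{thm:converse}). We use no outside result, and the numbers of types, signals, and actions need not be equal.

The quantitative part of the earlier result is also preserved. \citet[Theorem~3]{STB26} prove the stability inequality on an explicit $\ell_1$ ball. Our linear inequalities hold on an explicit $\ell_\infty$ ball (Theorem~\ref{thm:radius}), which contains the $\ell_1$ ball of twice their radius.

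Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[ht]
\centering
\small
\caption{The steps of the two proofs. Numbers in the middle column refer to \citet{STB26}.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{2.7cm}p{6.6cm}p{5.6cm}}
\toprule
\textbf{Step} & \textbf{Earlier proof} & \textbf{This paper}\\
\midrule
Strict $\Rightarrow$ stable & linear bound against quadratic remainder (Lemmas 3--5, Claim 1) & sum of terms of one sign\\
Posterior & perturbation bound for a ratio (Claim 2) & sign of the numerator\\
Stable $\Rightarrow$ strict & mass transfers under four step-size constraints, then purity (Theorem 4) & one convex combination with a best response\\
Explicit radius & $\|q-q^\star\|_1<\delta/(2L)$ (Theorem 3) & $\|q-q^\star\|_\infty<\delta/M$, where $M\le 2L$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Theorem~\ref{thm:main}, the payoff-difference field with the equilibrium as reference, and the constants $\delta,\bar u_S,\bar u_R$ below are taken from \citet{STB26}. Theirs is the only earlier proof for signaling games that we know of. The devices we use are classical, and our contribution is to combine them so that the estimates become unnecessary.

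\paragraph{Variational stability and strict equilibria.}
The normal-form characterization is due to \citet{MZ19}; see also \citet[Proposition~A.6]{GVM21}. That proof passes through a third equivalent condition on the tangent cone, and then uses the polar cone and the continuity of the field. It could be adapted to signaling games after checking that the field is continuous on an open domain, but it gives no radius. Our argument needs neither the third condition nor any regularity of the posterior. That strict payoff comparisons persist near an equilibrium is a standard observation; see, e.g., \citet[proof of Lemma~D.1]{FVLMP20}. For stochastic games, \citet[Theorem~2]{ZRL21} give an explicit region of attraction around a strict equilibrium. Like Theorem~\ref{thm:radius}, they measure distance by a maximum over decision points.

\paragraph{Evolutionary stability.}
Changing behavior in one role only, so that the payoffs of that role stay fixed, is the idea behind the theorem of \citet{Selten80} on evolutionary stability in asymmetric conflicts; see also \citet[Proposition~5.1]{Weibull95}. It underlies the converse direction in \citet{MZ19}, in \citet{STB26}, and here. For the link between evolutionary stability and strictness in the sender--receiver games of \citet{Lewis69}, see \citet{Warneryd93} and \citet{TN00}.

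\paragraph{Information design.}
Multiplying a posterior payoff comparison by the probability of the signal is the usual way to write obedience constraints as linear inequalities; see, e.g., \citet{BM16}. We borrow this step.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Finite signaling games}
Let $\Theta$, $\Sigma$, and $A$ be finite sets of types, signals, and actions, each with at least two elements. A type $\theta$ is drawn from a full-support prior $\pi$. The Sender, who knows $\theta$, picks $s\in\Sigma$. The Receiver, who sees only $s$, picks $a\in A$. Their payoffs are $u_S(\theta,s,a)$ and $u_R(\theta,s,a)$. We fix such a game throughout.

A \emph{strategy profile} is a point $q=(q_S,q_R)$ of $X:=\Delta(\Sigma)^\Theta\times\Delta(A)^\Sigma$, where $\Delta(\cdot)$ is the probability simplex. Signal $s$ is \emph{on-path} if $P_q(s):=\sum_\theta\pi(\theta)\,q_S(s\mid\theta)$ is positive. In that case the posterior is
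\[
\mu_q(\theta\mid s):=\pi(\theta)\,q_S(s\mid\theta)/P_q(s).
\]
The \emph{Bayes-defined region} $X^\circ\subseteq X$ consists of the profiles under which all signals are on-path.

\paragraph{Solution concept}
For $q\in X^\circ$, the expected payoffs of signal $s$ to type $\theta$, and of action $a$ after signal $s$, are
\[
U_S(\theta,s;q):=\sum_{a}u_S(\theta,s,a)\,q_R(a\mid s),
\qquad
U_R(s,a;q):=\sum_{\theta}u_R(\theta,s,a)\,\mu_q(\theta\mid s).
\]

\begin{definition}\label{def:strict}
A profile $q^\star\in X^\circ$ is a \emph{strict $\PE$} if each type $\theta$ sends with probability one a signal $\sigma^\star(\theta)$ that uniquely maximizes $U_S(\theta,\cdot\,;q^\star)$, and after each signal $s$ the Receiver takes with probability one an action $\alpha^\star(s)$ that uniquely maximizes $U_R(s,\cdot\,;q^\star)$.
\end{definition}

\paragraph{Payoff-difference field}
Payoffs are measured against a \emph{reference profile}, which is a pair of maps $\bar\sigma:\Theta\to\Sigma$ and $\bar\alpha:\Sigma\to A$.

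\begin{definition}[\citealp{STB26}]\label{def:field}
The \emph{payoff-difference field} $g=(g_S,g_R)$ is given on $X^\circ$ by
\begin{align*}
g_S(\theta,s;q)&:=U_S(\theta,s;q)-U_S(\theta,\bar\sigma(\theta);q),\\
g_R(s,a;q)&:=U_R(s,a;q)-U_R(s,\bar\alpha(s);q).
\end{align*}
\end{definition}

To treat both players at once, we call each type and each signal an \emph{information set}. At an information set $i$, we write $q_i$ for the distribution that $q$ prescribes and $g_i(q)$ for the corresponding block of $g(q)$. Their entries at a choice $c$ are $q_i(c)$ and $g_i(c;q)$. For the Euclidean inner product,
\begin{equation}\label{eq:blocks}
\langle g(q),q-q^\star\rangle=\sum_i\langle g_i(q),q_i-q_i^\star\rangle .
\end{equation}
A change of reference adds the same number to all entries of $g_i(q)$. Since the entries of $q_i-q_i^\star$ sum to zero, \eqref{eq:blocks} is unaffected, and we may choose the reference freely.

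\section{Variational Stability}\label{sec:vs}

We now state the stability notion and the characterization. Neighborhoods are taken relative to $X$.

\begin{definition}[\citealp{MZ19}]\label{def:vs}
A profile $q^\star\in X^\circ$ is \emph{variationally stable} if it has an open neighborhood $H\subseteq X^\circ$ such that $\langle g(q),q-q^\star\rangle<0$ for all $q\in H\setminus\{q^\star\}$.
\end{definition}

\begin{theorem}[\citealp{STB26}]\label{thm:main}
In every finite signaling game, a profile $q^\star\in X^\circ$ is variationally stable if and only if it is a strict $\PE$.
\end{theorem}

\subsection{Proof of the Characterization}

We begin with the direction from strictness to stability. Let $q^\star\in X^\circ$ be a strict $\PE$, and take $(\sigma^\star,\alpha^\star)$ as the reference profile. The numerator of $g_R$ is
\begin{equation}\label{eq:h}
h(s,a;q):=\sum_\theta\pi(\theta)\,q_S(s\mid\theta)\,\bigl[u_R(\theta,s,a)-u_R(\theta,s,\alpha^\star(s))\bigr],
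\end{equation}
so that $g_R(s,a;q)=h(s,a;q)/P_q(s)$ on $X^\circ$. The formulas for $g_S$ and $h$ are linear in $q$ and make sense on all of $X$. Define
\[
H^\star:=\left\{q\in X:\
\begin{aligned}
g_S(\theta,s;q)&<0 &&\text{for all $\theta$ and all $s\ne\sigma^\star(\theta)$},\\
h(s,a;q)&<0 &&\text{for all $s$ and all $a\ne\alpha^\star(s)$}
\end{aligned}\right\}.
\]

\begin{theorem}\label{thm:forward}
Every strict $\PE$ $q^\star\in X^\circ$ is variationally stable, with neighborhood $H^\star$.
\end{theorem}

\begin{proof}
The set $H^\star$ is open, being cut out by finitely many strict linear inequalities, and it contains $q^\star$ by Definition~\ref{def:strict}. Fix $q\in H^\star\setminus\{q^\star\}$. An off-path signal $s$ would give $h(s,a;q)=0$ for all $a$, so $q\in X^\circ$. Since $g_R$ has the sign of $h$, we have $g_i(c;q)<0$ whenever $q_i^\star(c)=0$. Therefore,
\[
\langle g(q),q-q^\star\rangle=\sum_{(i,c):\;q_i^\star(c)=0}q_i(c)\,g_i(c;q)<0.
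\]
Here, the equality holds because the omitted choices are the reference choices, at which $g$ vanishes. The inequality is strict because $q\ne q^\star$ makes at least one weight $q_i(c)$ in the sum positive.
\end{proof}

The converse completes the proof of Theorem~\ref{thm:main}. The reference profile is now arbitrary.

\begin{theorem}\label{thm:converse}
Every variationally stable profile $q^\star\in X^\circ$ is a strict $\PE$.
\end{theorem}

\begin{proof}
Fix an information set $i$, and let $e$ be the point mass on \emph{any} maximizer of $g_i(\cdot\,;q^\star)$. For $t\in(0,1)$, obtain $q$ from $q^\star$ by replacing $q_i^\star$ with $(1-t)q_i^\star+te$. Positive entries stay positive, so $q\in X^\circ$. Choose $t$ so small that $q$ lies in the neighborhood of Definition~\ref{def:vs}. The block $g_i$ depends only on the other player's strategy, so $g_i(q)=g_i(q^\star)$. By \eqref{eq:blocks} and the choice of $e$,
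\[
\langle g(q),q-q^\star\rangle=t\,\langle g_i(q^\star),e-q_i^\star\rangle\ge0 .
\]
Stability forces $q=q^\star$, that is, $q_i^\star=e$. As this holds for every maximizer, the maximizer is unique and $q_i^\star$ is the point mass on it. Since $i$ was arbitrary, $q^\star$ satisfies Definition~\ref{def:strict}.
\end{proof}

\subsection{The Stability Radius}

It remains to recover the explicit radius, which we do by fitting a ball inside $H^\star$. Let $q^\star\in X^\circ$ again be a strict $\PE$ that serves as the reference. Set
\begin{align*}
\delta&:=\min_{(i,c):\;q_i^\star(c)=0}|g_i(c;q^\star)|,
&\bar u_S&:=\max_{\theta,s,a}\bigl|u_S(\theta,s,a)-u_S(\theta,s,\alpha^\star(s))\bigr|,\\
\pi_{\min}&:=\min_\theta\pi(\theta),
&\bar u_R&:=\max_{\theta,s,a}\bigl|u_R(\theta,s,a)-u_R(\theta,s,\alpha^\star(s))\bigr|.
\end{align*}
Strictness gives $\delta>0$, and $|g_R|\le\bar u_R$ gives $\bar u_R\ge\delta$.

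\begin{theorem}\label{thm:radius}
Let $M:=\max\{2\bar u_S,\ \bar u_R/\pi_{\min}\}$. Every $q\in X$ with $\|q-q^\star\|_\infty<\delta/M$ belongs to $H^\star$. In particular, $q\in X^\circ$, and $\langle g(q),q-q^\star\rangle<0$ unless $q=q^\star$.
\end{theorem}

\begin{proof}
Let $\varepsilon:=\|q-q^\star\|_\infty$. After each signal, $q_R$ puts total mass at most $\varepsilon$ on non-equilibrium actions. Passing from $q^\star$ to $q$ thus changes each value of $U_S$ by at most $\varepsilon\bar u_S$. By \eqref{eq:h} and $\sum_\theta\pi(\theta)=1$, it changes each value of $h$ by at most $\varepsilon\bar u_R$. Moreover, $P_{q^\star}(s)\ge\pi_{\min}$ for every $s$, because under $q^\star$ some type sends $s$ with probability one. Hence
\begin{align*}
g_S(\theta,s;q)&\le-\delta+2\varepsilon\bar u_S<0 &&\text{for }s\ne\sigma^\star(\theta),\\
h(s,a;q)&\le-\pi_{\min}\delta+\varepsilon\bar u_R<0 &&\text{for }a\ne\alpha^\star(s),
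\end{align*}
where both strict inequalities use $\varepsilon M<\delta$. So $q\in H^\star$, and Theorem~\ref{thm:forward} gives the rest.
\end{proof}

\citet[Theorem~3]{STB26} prove the stability inequality for $q\in X^\circ$ with $\|q-q^\star\|_1<\delta/(2L)$, where $L:=\max\{\bar u_S,\ 2\bar u_R/\pi_{\min}\}$. We have $M\le2L$. Also, $\|q-q^\star\|_\infty\le\frac12\|q-q^\star\|_1$, since each block of $q-q^\star$ sums to zero. Theorem~\ref{thm:radius} therefore covers every $q$ with $\|q-q^\star\|_1<\delta/L$, which is twice their radius.

Finally, the radius $\delta/M$ cannot be enlarged by any constant factor valid for all games. Take the binary game of \citet{Lewis69}, with a uniform prior and
\[
u_S(\theta_k,s,a_j)=u_R(\theta_k,s,a_j)=\mathbf 1\{j=k\}.
\]
At the strict $\PE$ with $\sigma^\star(\theta_k)=s_k$ and $\alpha^\star(s_k)=a_k$, we have $\delta=\bar u_S=\bar u_R=1$ and $\delta/M=1/2$. The profile with all entries equal to $1/2$ is at $\ell_\infty$ distance exactly $1/2$ from $q^\star$. There both players are indifferent at every information set, so $g=0$ and the strict inequality fails.

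\end{document}
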